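# Optimal Compression of the Inverse Cholesky Factor for Computing Random Walk Centrality

Claude

*Autonomous unpublished manuscript*

**Abstract**—Random walk centrality can be recovered from the column norms of the inverse Cholesky factor of a grounded Laplacian. Fast heuristics discard most entries of this dense factor, without a bound on how many must be kept. In this paper, we determine that number. Every connected undirected graph with $n$ nodes and positive weights has an elimination order in which the $\ell_1$ norm of each column of the exact inverse factor is $O(\log n)$ times its $\ell_2$ norm. Hence $O(\epsilon^{-1}\log^2 n)$ entries of a column carry all but an $\epsilon$ fraction of its squared norm. We construct weighted graphs on which every order needs this many, up to a constant factor. For graphs with $m$ edges and polynomially bounded weights, and for $\epsilon\ge 1/n$, randomized algorithms find the order in $\tilde O(m)$ time and the compressed factor in $\tilde O(m/\epsilon)$ time. This gives all random walk centralities to relative error $\epsilon$. In contrast, a triangular factor that approximates the whole inverse spectrally can need $\Omega(n\min\{\sqrt n,2^{1/(8\epsilon)}\})$ nonzeros in every order.

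**Index Terms**—Laplacian matrix, Cholesky factorization, elimination order, sparse approximate inverse, random walk centrality, lower bound.

## I. Introduction

The random walk centrality (RWC) of a node is the expected time that a walk started from the stationary distribution needs to reach it. It reflects every path in the network, which makes it informative but expensive to compute. Zhang, Xu and Zhang [2] approximate all its values with $O(\epsilon^{-2}\log n)$ Laplacian solves.

Liu, Xie, Zehmakan and Zhang [1] recently proposed a method that is much faster in practice. They delete a pivot node from the normalized Laplacian and express RWC through the diagonal of the inverse of the remaining matrix. This diagonal consists of the squared column norms of the inverse Cholesky factor. Their algorithm FastChol, like an earlier method of Liu and Yu [3], builds that factor column by column and discards small entries along the way.

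The approach rests on the empirical observation that few entries matter. The running-time analysis in [1] presumes that the columns stay short, and its authors note that they could not bound the accumulated error. The same question underlies factored approximate inverse preconditioners, whose size is known to depend strongly on the elimination order [4], [5]. Does every graph have an order in which the inverse Cholesky factor is compressible, and if so, how many entries are needed?

We answer both questions, with bounds that match up to a constant factor. Each entry of the inverse factor is governed by the geometric mean of two hitting probabilities, and this mean can only decrease when more nodes are grounded. We show that any set of nodes can be shielded by grounding half as many nodes, in the sense that the set then contributes only a constant to each normalized column. Repeating this $O(\log n)$ times gives the order.

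Our contributions are the following. The near-linear algorithms are randomized, and the running times and the second item assume polynomially bounded weights.

- **A compressing order.** Every connected weighted graph has an order in which $O(\epsilon^{-1}\log^2 n)$ entries per column suffice, for all $\epsilon$ at once. No assumption on separators, expansion or conditioning is needed. The order is found in $\tilde O(m)$ time (Theorems III.1 and IV.3).
- **Cumulative error.** In this order, the column recursion of FastChol may keep only the $O(\epsilon^{-1}\log^4 n)$ largest entries at each step. These truncations together lose at most an $\epsilon$ fraction of any diagonal entry of the inverse (Theorem V.1).
- **A complete algorithm.** For $\epsilon\ge1/n$, a factor with $O(\epsilon^{-1}\log^2 n)$ nonzeros per column, and all RWC values to relative error $\epsilon$, are computed in $\tilde O(m/\epsilon)$ time (Theorem V.3 and Corollary V.4).
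- **Lower bounds.** On some weighted graphs, every order needs $\Omega(\epsilon^{-1}\log^2 n)$ entries per column. On some sparse unweighted graphs, spectral accuracy $\epsilon=c/\log n$, for a small constant $c$, forces $\Omega(n^{3/2})$ nonzeros in any triangular factor (Theorems VI.1 and VI.2).

**Roadmap.** Section II fixes notation. Section III describes the inverse factor in terms of random walks. Section IV constructs the order, and Section V computes the compressed factor. Section VI proves the lower bounds, and Section VII discusses related work.

## II. Preliminaries

### A. Notations

We write $e_u$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $\mathrm{nnz}$ for the number of nonzeros. The relation $\le$ between vectors or matrices is entrywise, and $\preceq$ is the positive semidefinite order. A *$p$-sample* of a set contains each element independently with probability $p$. "With high probability" means with probability at least $1-n^{-c}$ for any prescribed constant $c$. The notation $\tilde O$ hides powers of $\log n$.

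### B. Graph and Corresponding Matrices

Let $\mathcal G=(V,E,w)$ be a connected undirected graph with $n\ge2$ nodes, $m$ edges and positive weights. Let $d_u$ be the weighted degree, $D$ the degree matrix and $L$ the Laplacian. The effective resistance is $r(u,u')=(e_u-e_{u'})^\top L^\dagger(e_u-e_{u'})$. The random walk moves from $u$ to $x$ with probability $w_{ux}/d_u$.

Fix a pivot $v$, and let $L_v$ be $L$ without row and column $v$. For a *grounded set* $C\ni v$, let $G_C$ be the inverse of the principal submatrix of $L$ on $V\setminus C$, padded with zeros. Put $\sigma_C(u)=\sqrt{G_C(u,u)}$. Let $h_C(u,x)$ be the probability that the walk from $u$ visits $x$ before $C$. A visit at time zero counts, and $h_C(u,x)=0$ if $u$ or $x$ lies in $C$. The following facts are standard.

**Lemma II.1.** Let $v\in C$, and let $T$ be disjoint from $C$.

(a) $G_C(u,x)=h_C(u,x)\,\sigma_C(x)^2$.

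(b) $G_C-G_{C\cup T}$ is positive semidefinite of rank at most $|T|$. For all $y$, and all $z$ supported on $T$,
$$y^\top(G_C-G_{C\cup T})y\ge 2z^\top G_Cy-z^\top G_Cz .$$

(c) $0\le G_C(u,x)-G_{C\cup T}(u,x)\le\sum_{t\in T}h_C(u,t)G_C(t,x)$, with equality on the right if $|T|=1$.

(d) $(1-h_C(u',u))\,\sigma_C(u)^2\le r(u,u')$.

*Proof.* The vector $G_Ce_x$ vanishes on $C$ and is harmonic outside $C\cup\{x\}$, which gives (a). Block inversion gives
$$G_C-G_{C\cup T}=G_C[:,T]\;G_C[T,T]^{-1}\,G_C[T,:],$$
and (b) follows by completing the square. The difference in (c) is harmonic in $u$ outside $C\cup T$. It therefore equals the expectation of $G_C(t,x)$, where $t$ is the node at which the walk from $u$ enters $C\cup T$. This proves (c). The left side of (d) is $G_C(u,u)-G_C(u,u')$. Adding $G_C(u',u')-G_C(u,u')\ge0$ gives $(e_u-e_{u'})^\top G_C(e_u-e_{u'})$, which is at most $r(u,u')$ because $G_C\preceq G_{\{v\}}$. ∎

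### C. Random Walk Centrality

Let $\mathrm{vol}=\sum_ud_u$ and $\pi_u=d_u/\mathrm{vol}$. The RWC of $u$ is $\mathcal H_u=\sum_i\pi_i\mathcal H_{iu}$, where $\mathcal H_{iu}$ is the hitting time from $i$ to $u$. It equals $\mathrm{vol}\cdot(e_u-\pi)^\top L^\dagger(e_u-\pi)$ [2]. The quadratic forms of $L^\dagger$ and $G_0:=G_{\{v\}}$ agree on vectors orthogonal to $\mathbf 1$, so
$$\mathcal H_u=\mathrm{vol}\cdot\big(G_0(u,u)-2(G_0\pi)_u+\pi^\top G_0\pi\big).\tag{1}$$
This is a form of the pivot identity of [1]; see also [6]. After one linear solve, only the diagonal of $G_0$ is missing.

### D. Existing Methods

Given an elimination order, write $L_v=RR^\top$ with $R$ lower triangular and of positive diagonal. Let $S=R^{-1}$, and let $s_u=Se_u$ be its column for node $u$. Then $G_0(u,u)=\|s_u\|_2^2$, and
$$s_u=\frac1{R_{uu}}\Big(e_u-\sum_{x\ne u}R_{xu}\,s_x\Big).\tag{2}$$
FastChol [1] evaluates (2) from right to left, using an incomplete factor in place of $R$ and truncating each column. It works with the normalized Laplacian, which only multiplies $s_u$ by $\sqrt{d_u}$. Our relative bounds on individual columns are unaffected by this scaling.

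Combining (1) with known resistance estimators and the pivot choice of Corollary V.4 gives running times $\tilde O(m+n\epsilon^{-2})$ [7] and $m^{1+o(1)}+n^{1+o(1)}\epsilon^{-1.5}$ [8], as well as $\tilde O(m/\epsilon)$ on expanders [9]. We use two established tools.

**Lemma II.2** ([10], [11])**.** Suppose that the weights lie in $[1,n^{O(1)}]$, and let $C\ni v$. With high probability, each of the following can be computed in $\tilde O(m)$ time:

(a) $G_Cb$ for a given $b$, to error $n^{-c}\|b\|_2$ for any constant $c$;

(b) numbers $\hat\sigma_C(u)\in[\sigma_C(u),\,1.1\,\sigma_C(u)]$ for all $u$.

Part (b) is resistance estimation in the graph with $C$ contracted. We treat the solves in (a) as exact. All our tolerances are at least $n^{-O(1)}$, so solver errors affect only constants.

## III. A Random Walk Formulation of the Inverse Factor

A *ranking* is a list $v_1,\dots,v_{n-1}$ of $V\setminus\{v\}$. Nodes are eliminated in the reverse order, so $v_1$ is eliminated last. Put $C_j=\{v,v_1,\dots,v_j\}$, $G_j=G_{C_j}$ and $\sigma_j=\sigma_{C_j}$. Block inversion gives
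$$G_j=G_{j-1}-g_jg_j^\top,\qquad g_j=G_{j-1}e_{v_j}/\sigma_{j-1}(v_j).\tag{3}$$
Thus $G_0=\sum_jg_jg_j^\top$, and $g_j$ vanishes on $C_{j-1}$. By uniqueness of the Cholesky factorization, $g_j^\top$ is the row of $S$ indexed by $v_j$. We write $s_u(j)=g_j(u)$.

Define the *correlation*
$$\rho_C(u,x)=\sqrt{h_C(u,x)\,h_C(x,u)}\in[0,1].$$
By Lemma II.1(a), $G_C(u,x)=\sigma_C(u)\sigma_C(x)\rho_C(u,x)$. With $\rho_j(u)=\rho_{C_{j-1}}(u,v_j)$, we obtain
$$s_u(j)=\rho_j(u)\,\sigma_{j-1}(u).\tag{4}$$
We will often use *monotonicity*: $h_C$, $\rho_C$ and $\sigma_C$ do not increase when $C$ grows.

Call $\max_u\sum_j\rho_j(u)$ the *load* of the ranking. It controls how far $S$ can be compressed.

**Theorem III.1.** Suppose that a ranking has load at most $\gamma$.

(i) For every $u$, $\|s_u\|_1\le\gamma\|s_u\|_2$. The entries of $s_u$ other than its $k$ largest have squared sum at most $(\gamma^2/k)\|s_u\|_2^2$.

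(ii) For all $u,u'$, $\|s_u-s_{u'}\|_1\le2\gamma\|s_u-s_{u'}\|_2=2\gamma\sqrt{r(u,u')}$.

(iii) Let $M$ be any symmetric positive definite matrix indexed by a subset of $V$, with $M_{uu}\ge d_u$ and $|M_{ux}|\le w_{ux}$ for $u\ne x$. Eliminate in the same order, with $v$ last if it is present. Then (i) holds for the inverse Cholesky factor of $M$, with $\gamma+1$ in place of $\gamma$.

*Proof.* (i) Sum (4) over $j$, using $\sigma_{j-1}(u)\le\sigma_0(u)=\|s_u\|_2$. An entry outside the $k$ largest is at most $\|s_u\|_1/k$, so these entries have squared sum at most $\|s_u\|_1^2/k$.

(ii) Fix $j$, and write $C=C_{j-1}$, $\sigma=\sigma_C(u)$ and $r=r(u,u')$. Suppose that $u\notin C$. Lemma II.1(c) with $T=\{u\}$ gives $s_{u'}(j)\ge h_C(u',u)s_u(j)$. By Lemma II.1(d) and (4),
$$s_u(j)-s_{u'}(j)\le\min\{1,r/\sigma^2\}\,\sigma\rho_j(u)\le\sqrt r\,\rho_j(u).$$
If $u\in C$, the left side is nonpositive. Exchanging $u$ and $u'$ and summing over $j$ proves (ii).

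(iii) Let $G'$ be the inverse of the principal submatrix of $M$ that avoids $C=C_{j-1}$, padded with zeros. For an index $x$ of this submatrix, put $f=G'e_x/G'(x,x)$. Then $f(x)=1$ and $f$ vanishes on $C$. At every other node $u$, we have $|f(u)|\le\sum_t(w_{ut}/d_u)|f(t)|$. The maximum principle gives $|f(u)|\le h_C(u,x)$. Hence
$$G'(u,x)^2\le\rho_C(u,x)^2\,G'(u,u)\,G'(x,x).$$
Identity (3) holds for any positive definite matrix. So the entry in row $v_j$ and column $u$ has absolute value at most $\rho_j(u)$ times the norm of that column. The row of $v$ contributes at most one more column norm. ∎

By (iii), one order serves every choice of pivot, every grounded group of nodes and every shift $L+tD$ with $t>0$. Applied to each connected component, (iii) also covers every symmetric positive definite diagonally dominant matrix.

**Remark III.2** (The order matters)**.** Take $K_{2,N}$, with one high-degree node as the pivot and the other called $u$. After $j$ nodes of degree two are grounded, $\sigma_j(u)^2=2/(N+j)$. If $u$ is ranked after half of them, at least a third of $\|s_u\|_2^2=2/N$ lies in entries whose squares are at most $2/N^2$. Thus, with probability about $1/2$, a uniformly random order needs $\Omega(n)$ entries in this column for $\epsilon=1/6$.

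**Remark III.3** (The truncation rule matters)**.** On $K_n$, the off-diagonal entries of the column of $v_{n-1}$ are $1/\sqrt{nj(j+1)}$. Its $\ell_1/\ell_2$ ratio is therefore $\Theta(\log n)$ in every order. Retaining a $1-\epsilon$ fraction of its $\ell_1$ norm, the criterion used in [1], takes $\Omega(n^{1-\epsilon})$ entries. We retain the squared $\ell_2$ norm instead, which is what (1) needs.

## IV. HubOrder Algorithm: Choosing the Elimination Order

### A. Theoretical Foundation

Grounding a random part of a set keeps a walk from visiting much of the rest.

**Lemma IV.1.** Fix $U\subseteq V$ and $u\in V$. Let $C$ contain $v$ and a $p$-sample of $U$, and put $Y=\sum_{x\in U}h_C(u,x)$. Then
$$\mathbb E\,Y\le\frac1p,\qquad\mathbb E\sum_{x,x'\in U}\rho_C(x,x')\le\frac{|U|}p .$$
If $p=1/8$, then also $\mathbb E\,(16/15)^Y\le2$.

*Proof.* By monotonicity, assume that $C$ consists of $v$ and the sample. Fix a trajectory from $u$ to $v$, and let $Z$ count the distinct nodes of $U$ that it visits before $C$. Over the sample, $\Pr[Z\ge k]\le(1-p)^k$. Hence $\mathbb EZ\le1/p$, and for $p=1/8$ we have $\mathbb E(16/15)^Z\le15/8$. Since $Y$ is the average of $Z$ over trajectories, the two claims about $Y$ follow, the second by Jensen's inequality. The remaining claim follows from $\rho_C(x,x')\le\frac12(h_C(x,x')+h_C(x',x))$. ∎

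This controls correlations on average. It does not control hubs such as the node $u$ of Remark III.2, which many walks visit. These must be found and grounded early.

### B. Algorithm Design

A *test* of $q\ge t$ must accept if $q\ge2t$ and reject if $q<t$. It may give either answer in between. Put $K=2000$ and $\lambda=\lceil\log_2n\rceil$. We make no attempt to optimize constants.

> **Algorithm 1: Halve$(F)$**, for $F\subseteq V\setminus\{v\}$
>
> 1. Let $C$ consist of $v$ and a $\frac18$-sample of $F$.
> 2. Test $\sum_{x'\in F}\rho_C(x,x')\ge64$ for all $x\in F\setminus C$, then add the accepted nodes to $C$. Call the result $C'$. Put $X=F\setminus C'$. Let $y_x=2/\hat\sigma_{C'}(x)$ for $x\in X$, and $y_x=0$ otherwise.
> 3. Put $U_{-1}=V$. For $l=0,\dots,\lambda$, with $p_l=2^{l-\lambda}$:
>    - Let $U_l$ consist of the $u\in U_{l-1}\setminus C$ accepted by a test of $a_C(u)\ge K$, where $a_C(u)=(G_Cy)_u/\sigma_C(u)$.
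>    - Add a $p_l$-sample $T_l$ of $U_l$ to $C$.
> 4. Call the current set $C''$. Test $\sigma_{C'}(x)^2/\sigma_{C''}(x)^2\ge2$ for all $x\in X\setminus C''$, then add the accepted nodes to $C$.
> 5. Return $F'=C\setminus\{v\}$.

Step 3 grounds the hubs, which need not belong to $F$. Step 4 grounds the nodes whose weight $y_x$ has become out of date.

HubOrder starts with $F_0=V\setminus\{v\}$ and computes $F_{i+1}=\mathrm{Halve}(F_i)$ until the set is empty. The *level* of a node is the largest $i$ for which it lies in $F_i$. A *hub ranking* lists the nodes by decreasing level, with ties broken arbitrarily.

### C. Performance Analysis

**Lemma IV.2.** The output of Halve satisfies $\mathbb E|F'|\le|F|/2$. Moreover, for every $u\in V$,
$$\sum_{x\in F}\rho_{F'\cup\{v\}}(u,x)\le4K.\tag{5}$$

*Proof.* **Steps 1 and 2.** Step 1 adds $|F|/8$ nodes in expectation. By Lemma IV.1, the sums tested in Step 2 have expected total at most $8|F|$. So Step 2 adds at most $|F|/8$ nodes in expectation.

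By monotonicity, the matrix $\Sigma=(\rho_{C'}(x,x'))_{x,x'\in X}$ has row sums at most $128$. Since $1\le y_x\sigma_{C'}(x)\le2$ on $X$,
$$\|\Sigma\|_2\le128,\qquad y^\top G_{C'}y\le512|F|.\tag{6}$$

**Step 3.** Let $t_l=\mathbb E|T_l|=p_l\,\mathbb E|U_l|$, and let $C$ be the grounded set at the start of round $l$. Apply Lemma II.1(b) with $z=\frac K6\sum_{u\in T_l}e_u/\sigma_C(u)$. Every $u\in T_l$ has $a_C(u)\ge K$, so the round decreases $y^\top G_Cy$ by at least
$$\frac{K^2}{3}|T_l|-\frac{K^2}{36}\sum_{u,u'\in T_l}\rho_C(u,u').\tag{7}$$

The diagonal terms of the last sum have expected total $t_l$. For $l=0$, the other terms have expected total at most $p_0^2\,n\,\mathbb E|U_0|\le t_0$. For $l\ge1$, we have $U_l\subseteq U_{l-1}$, and $C$ contains a $p_{l-1}$-sample of $U_{l-1}$. By Lemma IV.1, the other terms then have expected total at most
$$p_l^2\;\mathbb E\sum_{u,u'\in U_{l-1}}\rho_C(u,u')\le\frac{p_l^2}{p_{l-1}}\,\mathbb E|U_{l-1}|=4t_{l-1}.$$

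Put $T=C''\setminus C'$. Summing (7) over all rounds, the expected total decrease is at least
$$\Big(\frac{K^2}3-\frac{6K^2}{36}\Big)\mathbb E|T|=\frac{K^2}{6}\,\mathbb E|T|.$$
By (6), the total decrease is at most $512|F|$. Hence $\mathbb E|T|\le3072|F|/K^2$.

**Step 4.** Restrict $G_{C'}-G_{C''}$ to $X$, and divide row and column $x$ by $\sigma_{C'}(x)$. The resulting matrix is positive semidefinite, has rank at most $|T|$, and is $\preceq\Sigma$. By (6), its trace is at most $128|T|$. Each node accepted in Step 4 contributes at least $1/2$ to this trace, so at most $256|T|$ nodes are accepted. Altogether,
$$\mathbb E|F'|\le\Big(\frac18+\frac18+\frac{257\cdot3072}{K^2}\Big)|F|\le\frac{|F|}2 .$$

**Proof of (5).** The sum is zero if $u\in C''$, so let $u\notin C''$. Since $p_\lambda=1$, the node $u$ was rejected in some round, and at that time $a_C(u)<2K$. The identity
$$a_C(u)=\sum_{x\in X}y_x\,\sigma_C(x)\,\rho_C(u,x)$$
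shows that $a_C(u)$ does not increase as $C$ grows. Thus $a_{C''}(u)<2K$.

Every $x\in F\setminus F'$ was rejected in Step 4, so $\sigma_{C''}(x)>\sigma_{C'}(x)/2$ and $y_x\sigma_{C''}(x)\ge1/2$. By monotonicity, the left side of (5) is at most
$$\sum_{x\in F\setminus F'}\rho_{C''}(u,x)\le2a_{C''}(u)\le4K.\qquad∎$$

We can now prove the main result.

**Theorem IV.3.** Let $\mathcal G$ be any connected graph with positive weights, and let $v$ be any pivot. With high probability, HubOrder produces $O(\log n)$ levels, and every hub ranking satisfies, for all $u$,
$$\sum_j\rho_j(u)=O(\log n),\qquad\sum_jh_{C_{j-1}}(u,v_j)=O(\log n).\tag{8}$$
The constants do not depend on the graph or its weights. In particular, $\|s_u\|_1=O(\log n)\|s_u\|_2$. For every $\epsilon\in(0,1)$, the $O(\epsilon^{-1}\log^2n)$ largest entries of $s_u$ carry at least a $1-\epsilon$ fraction of $\|s_u\|_2^2$. If the weights lie in $[1,n^{O(1)}]$, HubOrder can be implemented in $\tilde O(m)$ time.

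*Proof.* For arbitrary weights, use exact values in all tests and for $\hat\sigma$. Lemma IV.2 gives $\Pr[F_i\ne\emptyset]\le n2^{-i}$. So with high probability there are at most $i_0=O(\log n)$ levels.

If $v_j$ has level $i$, then $v_j\in F_i$ and $C_{j-1}\supseteq F_{i+1}\cup\{v\}$. By (5) and monotonicity, each level contributes at most $4K$ to the first sum in (8).

Similarly, the second sum is at most $\sum_{i<i_0}Y_i$, where $Y_i=\sum_{x\in F_i}h_{F_{i+1}\cup\{v\}}(u,x)$. Conditioned on the earlier calls to Halve, Lemma IV.1 gives $\mathbb E(16/15)^{Y_i}\le2$. Hence $\mathbb E(16/15)^{\sum_{i<i_0}Y_i}\le2^{i_0}$. Markov's inequality and a union bound over $u$ complete the proof of (8). The statements about $s_u$ follow from Theorem III.1.

For the running time, note that for any $T\subseteq V\setminus C$ and $u\notin C$,
$$\sum_{x\in T}\rho_C(u,x)=\frac1{\sigma_C(u)}\Big(G_C\sum_{x\in T}\frac{e_x}{\sigma_C(x)}\Big)_u.\tag{9}$$
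All terms are nonnegative. Replacing $\sigma$ by $\hat\sigma$ therefore changes (9), and each other tested quantity, by a factor of at most $1.21$. Comparing the estimate with $1.5t$ is then a valid test. A call to Halve thus uses Lemma II.2 $O(\log n)$ times. With high probability none of these calls fails. The run then coincides with one in which failed estimates are replaced by exact values, and the analysis above applies to that run. ∎

### D. A Deterministic Alternative

If cubic time is acceptable, a greedy rule gives the column bound with a small constant.

**Theorem IV.4.** For any positive weights, a ranking with $\|s_u\|_1\le(2\log_2n+4)\|s_u\|_2$ for all $u$ can be found deterministically with $O(n^3)$ arithmetic operations and square roots.

*Proof.* Put $\eta=\sqrt2-1$, and start with $y_u=1/\sigma_0(u)$ for $u\ne v$ and $y_v=0$. Then $y^\top G_0y\le n^2$. At step $j$, let $v_j$ be an unranked node $x$ that maximizes $(G_{j-1}y)_x/\sigma_{j-1}(x)$. The maximum equals $a=g_j^\top y$. Replace $y$ by $y+\eta z$, where $z_u=\rho_j(u)y_u$. Using (3), a step takes $O(n^2)$ operations.

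We have $0\le z\le y$ and $0\le G_j\le G_{j-1}$. The choice of $v_j$ and (4) give
$$z^\top G_jz\le z^\top G_jy\le z^\top G_{j-1}y\le a\sum_uz_u\sigma_{j-1}(u)=a^2 .$$
Therefore
$$(y+\eta z)^\top G_j(y+\eta z)\le y^\top G_{j-1}y-a^2+(2\eta+\eta^2)a^2=y^\top G_{j-1}y .$$
So $y^\top G_jy\le n^2$ after every step $j$. Since all terms are nonnegative, $y_u\sigma_j(u)\le n$.

Let $\Lambda_j=\sum_{i\le j}\rho_i(u)$. As $1+\eta\rho\ge2^{\rho/2}$ on $[0,1]$, we get $\sigma_j(u)\le\sigma_0(u)\min\{1,n2^{-\Lambda_j/2}\}$. The increments of $\Lambda_j$ are at most one, so (4) gives
$$\frac{\|s_u\|_1}{\sigma_0(u)}\le\int_0^\infty\min\{1,n2^{-(t-1)/2}\}\,dt\le2\log_2n+4.\qquad∎$$

## V. HubChol Algorithm: Computing the Compressed Factor

In this section the weights lie in $[1,n^{O(1)}]$. We fix levels for which Theorem IV.3 holds, and let $\gamma=O(\log n)$ bound both sums in (8).

### A. Cumulative Error of the Column Recursion

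Call a lower triangular matrix $\hat R$ *admissible* if $\hat R\ge R$ and its off-diagonal entries are nonpositive. The exact factor is admissible. So is every incomplete factor obtained by dropping off-diagonal entries during elimination (cf. [12]). Indeed, dropping only increases entries, and the update $M_{ij}-M_{i1}M_{1j}/M_{11}$ is monotone in the entries of $M$ when the diagonal is positive and the off-diagonal entries are nonpositive.

Let $\hat s_u=\hat R^{-1}e_u$. Let $\tilde s_u$ be the result of running (2) with $\hat R$, keeping only the $k$ largest entries of each column as soon as it is formed. This takes $\tilde O(k\cdot\mathrm{nnz}(\hat R))$ time.

**Theorem V.1.** For a hub ranking, every admissible $\hat R$ and every $u\ne v$,
$$0\le\|\hat s_u\|_2^2-\|\tilde s_u\|_2^2\le O\Big(\frac{\log^4n}{k}\Big)\,(L_v^{-1})_{uu}.$$

*Proof.* Let $Q_{ux}=-R_{xu}/R_{uu}\ge0$ for $x\ne u$, and $Q_{uu}=0$. Put $b_u=1/R_{uu}$ and $\phi_u=\|s_u\|_1$. By (2), $S^\top=(I-Q)^{-1}\mathrm{diag}(b)$ and $\phi=(I-Q)^{-1}b$.

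The coefficients of the recursion for $\hat R$ are nonnegative and at most those for $R$. By induction, $0\le\tilde s_u\le\hat s_u\le s_u$, and the same holds for the column just before truncation. Every discarded entry is therefore at most $\phi_u/k$. The errors $\xi_u=\|\hat s_u-\tilde s_u\|_\infty$ thus satisfy $\xi\le Q\xi+\phi/k$. Since $Q$ is nilpotent,
$$\xi\le\frac1k(I-Q)^{-2}b=\frac1k\sum_{t=0}^{n-1}(t+1)Q^tb.\tag{10}$$

We have $b_{v_j}=\sigma_{j-1}(v_j)$, so the $(u,v_j)$ entry of $(I-Q)^{-1}$ is $h_{C_{j-1}}(u,v_j)$. By (8), the vector $f=(I-Q)^{-1}\mathbf 1$ satisfies $\mathbf 1\le f\le\gamma\mathbf 1$. Hence $Qf=f-\mathbf 1\le(1-1/\gamma)f$, and $Q^t\mathbf 1\le\gamma e^{-t/\gamma}\mathbf 1$.

The entries of $b$ are within a factor $n^{O(1)}$ of one another. So for some $t_0=O(\gamma\log n)$, the terms of the sum in (10) with $t\ge t_0$ total at most $b\le\phi$. The other terms total at most $t_0\phi$. Finally,
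$$\|\hat s_u\|_2^2-\|\tilde s_u\|_2^2\le2\xi_u\phi_u\le\frac{2(t_0+1)\gamma^2}{k}\|s_u\|_2^2.\qquad∎$$

For $\hat R=R$, this is a complete error bound, but $R$ may be dense. For an incomplete factor, the theorem does not bound the error of the factorization itself. The next algorithm avoids both difficulties by never forming $R$.

### B. Algorithm Design

HubChol breaks ties within a level so that consecutive nodes form nearly uncorrelated batches. The rows of $S$ in one batch can then be read from a single matrix $G_C$.

Let $\delta=\epsilon/(14\gamma)$ and $p=\delta/(c_1\log n)$, where $c_1$ is a large constant. Give the nodes distinct $\lambda$-bit labels. The *halves* of a set are the $2\lambda$ subsets obtained by fixing one bit.

> **Algorithm 2: HubChol$(\mathcal G,v,\epsilon)$**
>
> Compute the levels by HubOrder, and the estimates $\hat\sigma_0$. Set $C=\{v\}$ and $\tilde S=0$. Repeat the following round until $C=V$.
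>
> 1. Let $F$ be the set of unranked nodes of the highest remaining level, and let $B'$ be a $p$-sample of $F$.
> 2. For $x\in B'$, let $J(x)=\sum_{x'\in B'\setminus\{x\}}\rho_C(x,x')$. Compute $\hat J(x)\in[J(x),2\lambda J(x)]$. Give the next ranks to $B=\{x\in B':\hat J(x)\le\delta\}$.
> 3. For each $u\notin C$, compute candidates $v_j\in B$ and estimates $\beta_u(v_j)$ as in Lemma V.2. For each candidate, set $\tilde s_u(j)=\max\{0,\beta_u(v_j)-3\delta\hat\sigma_0(u)\}$.
> 4. Add $B$ to $C$.

### C. Performance Analysis

**Lemma V.2.** A round can be implemented in $\tilde O(m)$ time so that, with high probability, the following hold for all $u\notin C$. Every $v_j\in B$ with $s_u(j)>3\delta\sigma_0(u)$ is a candidate, and every candidate satisfies $|\beta_u(v_j)-s_u(j)|\le2\delta\sigma_0(u)$.

*Proof.* To obtain $\hat J(x)$, estimate (9) from above, within a factor $1.21$, on all halves of $B'$. Then add the estimates for the $\lambda$ halves that do not contain $x$. Each $x'\ne x$ is counted between one and $\lambda$ times.

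**Reduction to $G_C$.** Let $x=v_j\in B$, and put $\bar s=\rho_C(u,x)\sigma_C(u)$. By (4) and monotonicity, $s_u(j)\le\bar s$. By Lemma II.1(c),
$$G_C(u,x)-G_{j-1}(u,x)\le\sigma_C(u)\sigma_C(x)\sum_{x'\in B\setminus\{x\}}\rho_C(u,x')\rho_C(x',x)\le\delta\,\sigma_C(u)\sigma_C(x).$$
Hence $s_u(j)\ge G_{j-1}(u,x)/\sigma_C(x)\ge\bar s-\delta\sigma_0(u)$.

One solve gives, for all $x\in B$,
$$\tilde\sigma(x)^2:=\hat\sigma_C(x)\Big(G_C\sum_{x'\in B}\frac{e_{x'}}{\hat\sigma_C(x')}\Big)_x\in\big[\sigma_C(x)^2,\,(1+2\delta)\sigma_C(x)^2\big].$$
Define $b_u(x)=G_C(u,x)/\tilde\sigma(x)$. This number also lies in $[\bar s-\delta\sigma_0(u),\bar s]$, so
$$|b_u(v_j)-s_u(j)|\le\delta\sigma_0(u).\tag{11}$$
For any $T\subseteq B$, one further solve gives $b_u(T)=\sum_{x\in T}b_u(x)$ for all $u$ at once.

**Recovery of the large entries.** We use the sketching method of [13]. By (5) and monotonicity, $\sum_{x\in F}\rho_C(u,x)\le4K$. Call $x\in F$ *heavy* for $u$ if $\rho_C(u,x)>p$. There are at most $4K/p$ heavy nodes. By Chernoff bounds, with high probability $B'$ contains at most $\kappa=O(\log n)$ of them. Also with high probability, the other nodes of $B'$ have total correlation $O(p\log n)$ with $u$. This is at most $\delta$ when $c_1$ is large.

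Draw $O(\kappa\log n)$ independent $\frac1{\kappa+1}$-samples $T$ of $B$, and evaluate $b_u$ on each sample and on its halves. A sample contains a given $x\in B$ and no other heavy node with probability at least $1/(e(\kappa+1))$. So with high probability such an isolating sample exists for every pair $u,x$. Then
$$\beta_u(x):=\min_{T\ni x}b_u(T)\in[\,b_u(x),\;b_u(x)+\delta\sigma_0(u)\,].$$
Together with (11), this proves the accuracy claim.

From each sample, form a label by choosing, for each bit, the half with the larger value of $b_u$. The nodes of $B$ with these labels are the candidates for $u$. If $s_u(j)>3\delta\sigma_0(u)$, then $b_u(v_j)>2\delta\sigma_0(u)$. The node $v_j$ then carries more than two thirds of the value of its isolating sample, so it is a candidate.

The round uses polylogarithmically many calls to Lemma II.2 and polylogarithmic further work per node. ∎

**Theorem V.3.** Let the weights lie in $[1,n^{O(1)}]$, and let $n^{-O(1)}\le\epsilon<1$. With high probability, HubChol runs in $\tilde O(m/\epsilon)$ time and returns a hub ranking and a matrix $0\le\tilde S\le S$ with $O(\epsilon^{-1}\log^2n)$ nonzeros per column, such that
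$$(1-\epsilon)(L_v^{-1})_{uu}\le\|\tilde s_u\|_2^2\le(L_v^{-1})_{uu}\qquad\text{for all }u\ne v.$$

*Proof.* As before, we may assume that the estimates from Lemma II.2 are correct. Given $x\in B'$, the expectation of $\hat J(x)$ is at most $8K\lambda p\le\delta/2$. Each node of $F$ is therefore ranked in the current round with probability at least $p/2$. With high probability, each level takes $O(p^{-1}\log n)$ rounds, and there are $\tilde O(1/\epsilon)$ rounds in total.

Lemma V.2 gives, for all $u$ and $j$,
$$s_u(j)-7\delta\sigma_0(u)\le\tilde s_u(j)\le\max\{0,\;s_u(j)-\delta\sigma_0(u)\}.$$
Since $\|s_u\|_1\le\gamma\sigma_0(u)$, the column $\tilde s_u$ has at most $\gamma/\delta=14\gamma^2/\epsilon$ nonzeros. Moreover,
$$\|s_u\|_2^2-\|\tilde s_u\|_2^2\le14\,\delta\,\sigma_0(u)\|s_u\|_1\le\epsilon\,\sigma_0(u)^2.\qquad∎$$

Because (1) contains a subtraction, relative error in the diagonal need not give relative error in RWC. Choosing a central pivot removes this difficulty.

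**Corollary V.4.** Under the assumptions of Theorem V.3, all $\mathcal H_u$ can be computed to relative error $\epsilon$ in $\tilde O(m/\epsilon)$ time, with high probability.

*Proof.* The algorithm of [2] estimates all $\mathcal H_u$ to any constant relative error in $\tilde O(m)$ time. Use it to choose $v$ with $\mathcal H_v\le2\min_u\mathcal H_u$. Writing $e_u-e_v=(e_u-\pi)-(e_v-\pi)$ gives
$$\mathrm{vol}\cdot G_0(u,u)=\mathrm{vol}\cdot r(u,v)\le2\mathcal H_u+2\mathcal H_v\le6\mathcal H_u .$$
Now run HubChol with error $\epsilon/6$ and apply (1). ∎

## VI. Lower Bounds

### A. Number of Entries per Column

Remark III.3 shows that the ratio $O(\log n)$ in Theorem IV.3 cannot be improved. We now show that the number of entries cannot be improved either.

**Theorem VI.1.** Let $0<\epsilon\le1/8$, and let $\Delta\ge\log_2(1/\epsilon)$ be an integer. There is a connected weighted graph with $n=2^{\Theta(\Delta)}$ nodes and a pivot with the following property. In every elimination order, every matrix $0\le\tilde S\le S$ that satisfies $\|\tilde s_u\|_2^2\ge(1-\epsilon)\|s_u\|_2^2$ for all $u$ has $\Omega(n\,\epsilon^{-1}\log^2n)$ nonzeros.

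*Proof.* Put $q=\lfloor\Delta/(8\epsilon)\rfloor$ and $\tau=1/q$, so that $8\epsilon\le\Delta\tau\le1$. Take a complete binary tree of depth $\Delta$, rooted at $v$, whose edges have resistance $\tau$. Attach $4q$ leaves by unit resistances to each node of depth $\Delta$. There are $N=4q2^\Delta=2^{\Theta(\Delta)}$ leaves.

Let $\mathcal G$ be the graph whose Laplacian is the Schur complement of the tree's Laplacian onto $v$ and the leaves. Its matrices $G_C$ are restrictions of those of the tree. Fix a ranking, and define $G_j$, $\sigma_j$ and $g_j$ on the whole tree. Every column has $\|s_u\|_2^2=1+\Delta\tau\le2$.

**The off-diagonal entries carry much weight.** Suppose that $u=v_j$ is ranked after at least $q$ of its siblings. Its parent then has resistance at most $\tau$ to $C_{j-1}$, so $s_u(j)^2\le1+\tau$. This applies to three quarters of the leaves. Since $\Delta\ge3$, the off-diagonal entries of $S$ have squared sum at least
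$$\tfrac34N(\Delta-1)\tau\ge\tfrac12N\Delta\tau .$$

**Most of this weight lies in small entries.** Consider an entry $g_j(u)$ with $u\ne v_j$, and let $a$ be the lowest common ancestor of $u$ and $v_j$. The node $a$ separates $u$ from $v_j$, and $\sigma_{j-1}(v_j)\ge1$. So Lemma II.1(a) and (c) give
$$g_j(u)\le g_j(a)\le\sigma_{j-1}(a)^2 .$$
For $t\in\{16,32,64,\dots\}$, say that the entry has *type $t$* if $2t\tau<\sigma_{j-1}(a)^2\le4t\tau$. An entry with no type is at most $32\tau$.

For an entry of type $t$, the depth $\ell$ of $a$ exceeds $2t$, because $\sigma_{j-1}(a)^2\le\ell\tau$. Let $b$ be the ancestor $t$ levels above $a$, so that $r(a,b)=t\tau$. Applying Lemma II.1(d) in both directions gives
$$h_{C_{j-1}}(b,a)\ge\tfrac12,\qquad\sigma_{j-1}(b)^2\le\sigma_{j-1}(a)^2+t\tau\le5t\tau .$$
Since $a$ separates $b$ from $v_j$, we have $g_j(b)\ge g_j(a)/2$. Hence $g_j(u)^2\le4g_j(b)^2$.

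Fix $t$ and $\ell$. There are $2^{\ell-t}$ choices of $b$. Given $b$ and $j$, the node $a$ is determined, and there are at most $N2^{-\ell}$ choices of $u$. By (3), $g_j(b)^2=\sigma_{j-1}(b)^2-\sigma_j(b)^2$. Summed over the steps with $\sigma_{j-1}(b)^2\le5t\tau$, this telescopes to at most $5t\tau$. The entries with these values of $t$ and $\ell$ therefore have squared sum at most
$$2^{\ell-t}\cdot N2^{-\ell}\cdot20t\tau=20\,t\,2^{-t}N\tau .$$
Summing over $\ell\le\Delta$ and all $t$ gives less than $0.01N\Delta\tau$.

**Counting.** The entries of size at most $32\tau$ thus have squared sum at least $0.49N\Delta\tau$. Passing from $S$ to $\tilde S$ loses at most $2\epsilon N\le0.25N\Delta\tau$. Hence
$$\mathrm{nnz}(\tilde S)\ge\frac{0.24\,N\Delta\tau}{(32\tau)^2}=\Omega(N\Delta q)=\Omega(N\Delta^2/\epsilon).\qquad∎$$

### B. Spectral Approximation

One might hope to preserve every quadratic form of $L_v^{-1}$, and not only its diagonal, with a triangular factor of size $n\cdot\mathrm{poly}(\epsilon^{-1}\log n)$. This is impossible, even if the entries may be chosen freely.

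**Theorem VI.2.** For infinitely many $n$, there is an unweighted graph with $O(n)$ edges for which the following holds, with the node of highest degree as pivot. For every $0<\epsilon\le1/2$ and every order, each lower triangular $\tilde S$ with
$$(1-\epsilon)L_v^{-1}\preceq\tilde S^\top\tilde S\preceq(1+\epsilon)L_v^{-1}$$
has $\Omega(n\min\{\sqrt n,2^{1/(8\epsilon)}\})$ nonzeros.

*Proof.* Take a 3-regular expander on $N$ nodes whose Laplacian $L'$ has second smallest eigenvalue at least a constant $c_0>0$. Join a new node $v$ to a set $U$ of $q=\lceil\sqrt N\rceil$ of its nodes. Put $a=S\mathbf 1$ and $\tilde a=\tilde S\mathbf 1$. By Cauchy–Schwarz,
$$\|a\|_2^2=\mathbf 1^\top L_v^{-1}\mathbf 1\ge N^2/(\mathbf 1^\top L_v\mathbf 1)=N^2/q .$$

**The vector $a$ is spread out.** Write any vector as $f=\bar f\mathbf 1+f'$ with $f'\perp\mathbf 1$. Then $\|f'\|_2^2\le f^\top L'f/c_0$ and $q\bar f^2\le2\sum_{u\in U}f_u^2+2\|f'\|_2^2$. So the smallest eigenvalue of $L_v$ is $\Omega(q/N)$, and $x=L_v^{-1}\mathbf 1\ge0$ has average entry $O(N/q)$.

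Since $L'x\le\mathbf 1$, we have $x\le Wx+\mathbf 1/6$, where $W=I-L'/6$ is the lazy walk matrix of the expander. Iterating $O(\log N)$ times gives $\|x\|_\infty=O(N/q)$. We also have $G_{j-1}\le G_0$ and $\sigma_{j-1}(v_j)^2\ge1/d_{v_j}\ge1/4$. By (3), every entry of $a$ is at most $2\|x\|_\infty$. Thus
$$a_i^2=O(\|a\|_2^2/q)\quad\text{for all }i.\tag{12}$$

**The vector $\tilde a$ is concentrated on dense rows.** Every row $z^\top$ of $\tilde S$ satisfies $z^\top L_vz\le3/2$. If it has $k\le N/2$ nonzeros, then $z^\top L'z\ge c_0\|z\|_2^2/2$, so $(\mathbf 1^\top z)^2\le k\|z\|_2^2\le3k/c_0$.

We may assume that $\mathrm{nnz}(\tilde S)\le c_0N^2/(12q)$, since otherwise the theorem holds. Such rows then contribute at most $\|a\|_2^2/4$ to $\|\tilde a\|_2^2$, which is at least $\|a\|_2^2/2$. If $J$ is the set of rows with more than $N/2$ nonzeros, it follows that $\|\tilde a_J\|_2\ge\|a\|_2/2$.

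**Triangularity limits concentration.** The matrix $T=\tilde SR$ is lower triangular, and $\tilde a=Ta$. Its singular values lie in $[\sqrt{1-\epsilon},\sqrt{1+\epsilon}]$, so $E=T-T^{-\top}$ has norm at most $2\epsilon$. Because $T^{-\top}$ is upper triangular, $T$ and $E$ have the same strictly lower triangular part.

The rows $J$ of this part form a staircase of norm at most $(1+\log_2|J|)\|E\|_2$, by the usual halving argument [14]. Indeed, let $i$ be the median row. The rows $\ge i$ and columns $<i$ form a full submatrix of $E$. What remains consists of two staircases on disjoint rows and columns, each with at most $|J|/2$ rows, and induction applies. Consequently,
$$\tfrac12\|a\|_2\le\|\tilde a_J\|_2\le\sqrt{3/2}\,\|a_J\|_2+2\epsilon(1+\log_2|J|)\|a\|_2 .$$
If $\|a_J\|_2\ge\|a\|_2/5$, then (12) gives $|J|=\Omega(q)$. Otherwise $1+\log_2|J|\ge1/(8\epsilon)$. In both cases the theorem follows from $\mathrm{nnz}(\tilde S)\ge|J|N/2$. ∎

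## VII. Related Work

The closest work is that of Liu et al. [1] and Liu and Yu [3], from which we take the question and the truncated recursion (2). Their analyses relate the error to the amount discarded, but do not bound how many entries survive. For factored approximate inverses [4], Bridson and Tang [5] argued that good orders must depend on the numerical values, and proposed heuristics for finding them. Schäfer, Sullivan and Owhadi [15] proved decay of the Cholesky factors of elliptic Green's matrices in a coarse-to-fine order. Their bounds rely on the geometry of a low-dimensional domain. Sparsified Cholesky methods [16], [17] apply to all Laplacians, but they make $R$ sparse rather than its inverse.

Several ingredients of our proofs have precedents. Schild, Rao and Srivastava [18] use a chosen elimination order to bound the $\ell_1$ norm of electrical flows on average, and Gurel-Gurevich, Nachmias and Sachdeva [19] obtained the optimal form of that bound. Our bound concerns a different matrix and holds for each column. Random terminals are used to shorten walks in [20], and additional terminals are used to reduce congestion in [21]. The point of Lemma IV.2 is that it loses only a constant per level. The rule in Theorem IV.4 combines orthogonal greedy approximation [22] with multiplicative weights. Finally, Li and Sachdeva [23] and Dwaraknath, Karmarkar and Sidford [9] use $\ell_1$ bounds to sketch resistances on expanders. Section V-B follows the idea in [9] of recovering large entries from sketched solves.

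## VIII. Conclusion

We have shown that the inverse Cholesky factor of every grounded Laplacian is compressible in a suitable order. In the worst case over weighted graphs, $\Theta(\epsilon^{-1}\log^2n)$ entries per column are necessary and sufficient, in the range of Theorem VI.1. For polynomially bounded weights, the order can be computed in $\tilde O(m)$ time, and the compressed factor and all RWC values in $\tilde O(m/\epsilon)$ time.

These results are theoretical, and the constants in HubOrder are large, so simplified versions deserve an experimental study. It also remains to determine whether one order can keep both the load and the fill of $R$ close to optimal. By Theorem V.1, a hub ranking with low fill would make the exact-factor recursion provably fast and accurate on graphs with small separators.
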